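# The Price of Combining Locality and Inner Consistency in Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the taxonomy of Ackerman, Ben-David and Loker, optimal $k$-means and $k$-median clustering are local but not inner consistent. A user who wants both properties might accept a slightly higher cost in exchange. We determine how much higher it has to be.

We consider deterministic clustering functions that are defined on arbitrary distance functions and satisfy the three axioms of that taxonomy: scale invariance, threshold richness and isomorphism invariance, the last required only when all distances are distinct. For $2\le k\le n/2$, every such function that is local and inner consistent has approximation ratio $\Omega(\sqrt n)$ for both objectives, even on $n$ points of the real line. The bound is tight. On every metric data set, min-sum clustering of the *fourth* powers of the distances is an $O(\sqrt n)$-approximation for $k$-means, and squares do the same for $k$-median. Neither property is responsible alone: we construct a non-local, inner consistent function whose ratio on metric data depends only on $k$.

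## 1 Introduction

A user can choose a clustering algorithm by the objective that it optimizes, or by the way that its output responds to changes in the input. Ackerman, Ben-David and Loker [2] developed the second approach and tabulated the properties of common clustering functions. Two of these are locality, under which reclustering some of the clusters reproduces them, and inner consistency, under which tightening the clusters preserves them. Optimal $k$-means and $k$-median have the first property and lack the second.

A missing entry in such a table does not say how serious the failure is. It might concern only nearly tied clusterings, and disappear after a small change to the objective. We therefore ask how well *any* function with both properties can approximate these objectives.

We work in the deterministic framework of [2] and under its three axioms. In particular, the properties are required on all distance functions, metric or not. The best approximation ratio on $n$-point metric data then turns out to be $\Theta(\sqrt n)$, for all $2\le k\le n/2$. The lower bound does not assume outer consistency, continuity, or that the function optimizes anything. The matching function satisfies Kleinberg's full consistency property.

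We also show that it is the combination that is expensive. Locality alone allows ratio 1, and inner consistency alone allows a constant ratio for each fixed $k$. All of these results concern input-output behavior, with no restriction on running time.

### 1.1 Previous work

Kleinberg [8] introduced consistency and showed that centroid-based functions, including $k$-means and $k$-median, violate it. The taxonomy in [2] traces the violation to inner consistency. Single linkage and min-sum are consistent when $k$ is part of the input [6, 8]. These are the closest results that we know of, and they give no bound on the approximation ratio of functions with a prescribed set of properties.

Later work reconciles clustering with Kleinberg's requirements by changing the consistency condition [7, 10], by restricting the data to have wide gaps [9], or by returning a hierarchy [11]. We keep the properties as they are and relax optimality. The analogous question for nested clusterings is known as the price of hierarchy [3], and for $k$-means and $k$-median that price is constant [12].

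Our lower bound extracts a linkage function from a clustering function by letting merges compete. That idea comes from [1], where the function is hierarchical and outer consistent; we have neither assumption. Our analysis of min-sum uses its known relation to size-weighted center costs [5], and matches optimal centers to output clusters in the manner of local search analyses [4].

## 2 Definitions and Formal Framework

A *data set* is a finite set $X$ with a symmetric function $d$ that is zero on the diagonal and positive elsewhere. It is *metric* if $d$ obeys the triangle inequality, and *tie-free* if different pairs of points have different distances. A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters. A *clustering function* $F$ assigns a $k$-clustering $F(X,d,k)$ to every data set and every $1\le k\le |X|$.

Fix $p\ge1$. The cost of a clustering $C$ is
$$\mathrm{cost}(C)=\sum_{A\in C}\ \min_{c\in A}\sum_{x\in A}d(x,c)^p,$$
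and $\mathrm{OPT}$ is the least cost of a $k$-clustering. The cases $p=1$ and $p=2$ are $k$-median and $k$-means. Allowing centers anywhere in an ambient metric space changes each cost by a factor of at most $2^p$, so our asymptotic bounds also hold for that version.

**Definition 1** (Approximation ratio). *For given $n$ and $k$, the approximation ratio of $F$ on a class of data sets is the least $\alpha$ such that $\mathrm{cost}(F(X,d,k))\le\alpha\,\mathrm{OPT}$ on all members of the class with at most $n$ points.*

### 2.1 Properties of Clustering Functions

The following properties are taken from [2]. We call the first three *the axioms*.

**Scale invariance**: Multiplying $d$ by a positive constant does not change the output.

**Isomorphism invariance**: Relabeling the points of a tie-free data set relabels the output in the same way. This is weaker than the version in [2], since it lets labels break ties between equal distances.

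**Threshold richness**: For each clustering $C$ of each $X$ there are $0<a<b$ such that $F(X,d,|C|)=C$ whenever all distances within clusters of $C$ are at most $a$ and all others are at least $b$.

**Locality**: If $C'$ is a nonempty subset of the clusters of an output, then $F(\bigcup C',d,|C'|)=C'$.

**Inner and outer consistency**: $F$ is inner consistent if decreasing distances within output clusters does not change the output. It is outer consistent if increasing distances between them does not. It is *consistent* if both hold.

### 2.2 Breaking ties

Our examples optimize an objective and break ties as follows. Rank the pairs of points by distance, using a fixed order on pairs when distances are equal. Prefer $C$ to $C'$ if the highest-ranked pair on which they disagree is separated by $C$.

This is a lexicographic total order. It is scale invariant, ignores labels on tie-free data, and depends only on the pairs where $C$ and $C'$ disagree. A preference for $C$ survives shrinking distances within its clusters and stretching distances between them.

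## 3 Classification by Properties and Cost

Figure 1 summarizes the results. Its two negative entries follow from Theorem 1.

| Function | local | inner consistent | ratio on metric data |
|---|---|---|---|
| Exact optimum | ✓ | X | $1$ |
| Maximum separation (Section 5) | X | ✓ | $2^{O(k)}$ |
| Min-sum of $d^{2p}$ (Section 4) | ✓ | ✓ | $O(\sqrt n)$ |
| Any function with both properties | ✓ | ✓ | $\Omega(\sqrt n)$ |

Figure 1: Approximation ratios of functions that satisfy the axioms, for fixed $p$ and $2\le k\le n/2$.

**Theorem 1.** *Let $F$ be local and inner consistent and satisfy the axioms. For all $2\le k<n$, its approximation ratio on subsets of the real line is at least $\sqrt{\lfloor (n-k+1)/2\rfloor}$.*

**Theorem 2.** *The function that minimizes the sum of $d(x,y)^{2p}$ over within-cluster pairs is local and consistent and satisfies the axioms. For all $n$ and $k$, its approximation ratio on metric data is at most $c_p\sqrt n$, where $c_p$ depends only on $p$.*

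**Theorem 3.** *There is an inner consistent function that satisfies the axioms and whose approximation ratio on metric data is at most $2(k+1)4^p24^{pk}$, for all $n$ and $k$.*

## 4 A Local and Consistent Function

This section proves Theorem 2. Put $\omega=d^{2p}$, and write $\omega(x,T)$ and $\omega(T,T')$ for the corresponding sums. Let $\Phi(T)$ be the sum of $\omega$ over unordered pairs in $T$, and let $\Phi(C)=\sum_{A\in C}\Phi(A)$.

Locality holds because $\Phi$ is a sum over clusters. Consistency holds because shrinking within $C$ and stretching between its clusters cannot decrease $\Phi(C')-\Phi(C)$. The invariance axioms are immediate, and threshold richness holds with $b^{2p}>n^2a^{2p}$.

For the ratio, let $C$ be the output on a metric data set with $n$ points, where $k\ge2$. Write $C(x)$ for the cluster of $x$. Splitting clusters does not increase $\Phi$, so $C$ minimizes $\Phi$ among partitions with *at most* $k$ clusters. The symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on $p$.

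### 4.1 Loads

Fix a clustering of optimal cost. Call its clusters *groups*, and let $o_S$ be the center of group $S$. For $x\in S$ define
$$\rho_x=n\,\omega(x,o_S),\qquad \mu_x=\omega(x,C(x)).$$
We call $\mu_x$ the *load* of $x$, and extend $\rho$ and $\mu$ to sets by summation. Let
$$\lambda=\min_{A\in C}\sum_{x\in A}\ \min_{B\in C\setminus\{A\}}\omega(x,B),\qquad W=\sum_x\sqrt{\rho_x}=\sqrt n\,\mathrm{OPT},\qquad D=W/\sqrt\lambda.$$
The goal is to show $\mathrm{cost}(C)\lesssim W$.

With $\gamma=2^{2p-1}$ we have $\omega(x,z)\le\gamma(\omega(x,y)+\omega(y,z))$. Hence
$$\Phi(T)\le\gamma\rho(T)\quad\text{whenever $T$ lies in one group.}\tag{1}$$
We also have
$$\mu(T)\le2\lambda+2\Phi(T)\quad\text{for every }T\subseteq X.\tag{2}$$
To see this, distribute the cluster that attains $\lambda$ among the other clusters, and then extract $T$ as a new cluster. The result has at most $k$ clusters and value at most $\Phi(C)-\mu(T)/2+\lambda+\Phi(T)$.

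For each group $S$, choose a cluster $A\in C$ that minimizes $\omega(o_S,A)$. Call it the *home* of $S$, and call the minimum $\theta_S$. Moving a point $x\in S$ to this home cannot improve $\Phi$. With the relaxed triangle inequality, this gives
$$\mu_x\le\gamma(\theta_S+\rho_x),\qquad \theta_S\le\omega(o_S,C(x))\le\gamma(\mu_x+\rho_x).\tag{3}$$
Call $x$ *strained* if $\mu_x>4\gamma\rho_x$. For strained $x\in S$, (3) yields
$$\mu_x\asymp\theta_S\asymp\omega(o_S,C(x)).\tag{4}$$
By (1) and (2), the set $T$ of strained points of one group has $\mu(T)\le2\lambda+\mu(T)/2$, so
$$\mu(T)\le4\lambda.\tag{5}$$
Finally, (2) gives $\mu_x\le2\lambda$ for every $x$. An unstrained point therefore has $\mu_x\lesssim\sqrt{\lambda\rho_x}$, and the unstrained points have total load $\lesssim\lambda D$.

### 4.2 The approximation ratio

Call a group *regular* if it shares its home with no other group and all of its strained points lie in that home.

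**Lemma 1.** *The number of irregular groups is $\lesssim D$.*

*Proof.* Call a cluster *defective* if it is the home of no group, or the home of exactly one group and that group is irregular. There are $k$ groups and $k$ clusters, so the number of groups that share a home is at most twice the number of clusters that are not homes. It therefore suffices to count defective clusters.

Let $A$ be defective, and let $x\in A$ belong to group $S$. Some cluster $B\ne A$ has $\omega(o_S,B)\lesssim\theta_S$: either the home of $S$ or, by (4), a cluster that contains a strained point of $S$. By (3), $\omega(x,B)\lesssim\mu_x+\rho_x$. Summing over $x$ gives $\lambda\lesssim\mu(A)+\rho(A)$. So, for some $\delta=\delta(p)>0$, every defective cluster has $\rho(A)\ge\delta\lambda$ or $\mu(A)\ge\delta\lambda$.

Since $\sum_A\sqrt{\rho(A)}\le W$, there are $\lesssim D$ clusters with $\rho(A)\ge\delta\lambda$. Call a cluster *loose* if $\mu(A)\ge\delta\lambda$. It remains to show that the loose clusters have total load $\lesssim\lambda D$.

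Call a group *clean* if $\rho(S)\le\lambda$. At most $D$ groups are not clean. By (1), (2) and (3), a clean group satisfies $|S|\theta_S\lesssim\lambda$.

Join two clean groups $S,S'$ by an edge if both have a strained point in the same loose cluster $A$. Every $x\in A$ satisfies $\mu(A)\le2\gamma|A|\mu_x$. By (4), $\theta_S,\theta_{S'}\gtrsim\lambda/|A|$, and so $|S|,|S'|\lesssim|A|$. Also by (4), $|A|\,\omega(o_S,o_{S'})\lesssim\theta_S+\theta_{S'}$. Hence joined groups satisfy
$$\omega(S,S')\lesssim|S||S'|\,\omega(o_S,o_{S'})+\rho(S)+\rho(S')\lesssim|S|\theta_S+|S'|\theta_{S'}+\lambda\lesssim\lambda.$$

Let $Z=\{x:\rho_x>\lambda\}$. Then $|Z|\le D$ and $\rho(X\setminus Z)\le\sqrt\lambda\,W=\lambda D$. Take a maximal matching in the graph on clean groups.

Suppose it has at least $|Z|$ edges. Starting from the groups, make each point of $Z$ a singleton and merge $|Z|$ matched pairs. This gives a $k$-clustering of value $\lesssim\lambda D$. Thus $\mu(X)=2\Phi(C)\lesssim\lambda D$, as required.

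Otherwise, at most $3D$ groups are matched or not clean. Let $E$ consist of their strained points together with all unstrained points. By (5), $\mu(E)\lesssim\lambda D$. If $A$ is loose, then by maximality $A\setminus E$ consists of strained points of a single group. So (1) gives $\Phi(A\setminus E)\le\mu(A)/4$, and
$$\mu(A)/2=\Phi(A)\le\mu(A)/4+\mu(A\cap E).$$
The loose clusters therefore have total load at most $4\mu(E)\lesssim\lambda D$. $\square$

*Proof of Theorem 2.* Let $a_x$ be the average of $d(x,y)^p$ over $y\in C(x)$. By Cauchy–Schwarz, $a_x\le\sqrt{\mu_x/|C(x)|}$. Let $R$ be the set of strained points of regular groups. Within each cluster, the points of $R$ come from one group. Averaging over the choice of center,
$$\mathrm{cost}(C)\le\sum_{A\in C}\frac1{|A|}\sum_{x,y\in A}d(x,y)^p\le2^p\,\mathrm{OPT}+2\sum_{x\notin R}a_x.$$
Unstrained points have $a_x\lesssim\sqrt{\rho_x}$, and contribute $\lesssim W$.

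Now let $T\neq\emptyset$ be the set of strained points of an irregular group $S$. By (4) and (5), $|T|\theta_S\lesssim\lambda$. If two clusters $A,B$ meet $T$, then (4) gives
$$\lambda\le\omega(A,B)\lesssim(|A|+|B|)\,\theta_S.$$
So all clusters that meet $T$, apart from a smallest one, have size $\gtrsim|T|$. It follows that $\sum_{x\in T}1/|C(x)|\lesssim1$. By Cauchy–Schwarz and (5), $\sum_{x\in T}a_x\lesssim\sqrt\lambda$. By Lemma 1, these sets contribute $\lesssim D\sqrt\lambda=W$ in total. $\square$

## 5 Inner Consistency without Locality

To prove Theorem 3, we maximize a score that depends only on between-cluster distances.

A *separation* of a graph $G$ is a tuple $K=(K_1,\dots,K_k)$ of disjoint vertex sets with no edge between different sets. The sets may be empty and need not cover $G$. Let
$$v(K)=\sum_i|K_i|+\sum_{i<j}\min(|K_i|,|K_j|),$$
and let $\sigma(G)$ be the largest value of a separation. Adding a point to one set raises $v$ by at least 1 and at most $k$. Merging two sets lowers $v$ by at least the size of the smaller, because $\min(a+a',b)\le\min(a,b)+\min(a',b)$.

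Let $G_t$ join the points at distance at most $t$. Let $G_t(C)$ join, in addition, all points in the same cluster of $C$.

**Definition 2** (Maximum separation). *The maximum separation function returns the $k$-clustering that maximizes*
$$\mathrm{score}(C)=\int_0^\infty\big(\sigma(G_t(C))-|X|\big)\,d(t^p).$$

The integrand vanishes beyond the diameter of $X$. Let $q_C(t)$ be the least number of points whose removal leaves every cluster of $C$ with diameter at most $t$.

**Lemma 2.** *For every $Y\subseteq X$ we have $\sigma(G_t(C))\le\sigma(G_t[Y])+k|X\setminus Y|$. If $G_t[Y]$ is a disjoint union of at most $k$ cliques, then*
$$\sigma(G_t(C))\le\sigma(G_t[Y])+(k+1)|X\setminus Y|-q_C(t).$$

*Proof.* Restrict an optimal separation of $G_t(C)$ to $Y$, and call the result $K$. This loses at most $k|X\setminus Y|$, which proves the first claim.

For the second, let $\Pi$ be the separation of $G_t[Y]$ into its cliques. Each clique meets at most one $K_i$. So $K$ arises from $\Pi$ by deleting points and then merging sets. In each $K_i$, keep a largest intersection with a clique, and let $z$ be the number of points of $Y$ that are not kept. Then $v(K)\le v(\Pi)-z$. Each cluster of $C$ also meets at most one $K_i$, so its kept points lie in one clique. Hence $q_C(t)\le z+|X\setminus Y|$. $\square$

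*Proof of Theorem 3.* Shrinking distances within $C$ leaves $G_t(C)$ unchanged and can only add edges to any other $G_t(C')$. This gives inner consistency. The invariance axioms are immediate.

For threshold richness, let $C$ have within-cluster distances at most $a$ and all other distances at least $b$. Let $C'$ be another $k$-clustering. The difference $\sigma(G_t(C))-\sigma(G_t(C'))$ is at least $-k|X|$ for $t<a$ and is nonnegative for $t\ge a$. By Lemma 2 with $Y=X$, it is at least 1 for $a\le t<b$. So $C$ is returned when $b^p-a^p>k|X|a^p$.

Now let the data be metric, let $C$ be the output, and let $O$ have optimal cost. Call $t$ *good* if no two centers of $O$ are at a distance in $(t/2,2t]$. Let $Y_t$ be the set of points within $t/4$ of their center in $O$.

For all $t$ we have $G_t(O)[Y_t]=G_t[Y_t]$, so $\sigma(G_t(O))\ge\sigma(G_t[Y_t])$. For good $t$, being within $t/2$ is an equivalence relation on the centers, and $G_t[Y_t]$ is a disjoint union of at most $k$ cliques. Since $\mathrm{score}(C)\ge\mathrm{score}(O)$, Lemma 2 gives
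$$\int_{t\text{ good}}q_C(t)\,d(t^p)\le(k+1)\int_0^\infty|X\setminus Y_t|\,d(t^p)=(k+1)4^p\,\mathrm{OPT}.$$

Let $\nu(s)$ be the least number of centers needed to cover all the centers within radius $s$. Suppose $t$ is not good. Then a smallest cover of radius $t/8$ has two members within $9t/4$ of each other, and dropping one shows that $\nu(3t)<\nu(t/8)$. As $1\le\nu\le k$, for every $t$ one of $t,t/24,\dots,t/24^{k-1}$ is good. Since $q_C$ is nonincreasing,
$$\int_0^\infty q_C(t)\,d(t^p)\le\sum_{i<k}24^{pi}\int_{t\text{ good}}q_C(t)\,d(t^p)\le24^{pk}(k+1)4^p\,\mathrm{OPT}.$$

Every within-cluster pair at distance above $t$ contains one of the $q_C(t)$ removed points. Averaging over the choice of center therefore gives $\mathrm{cost}(C)\le2\int_0^\infty q_C(t)\,d(t^p)$. $\square$

## 6 Impossibility Results

We now prove Theorem 1. We first show that the outputs of $F$ are stable with respect to a linkage function. We then show that such linkages come in two kinds, and that both kinds mishandle one of two configurations on the line.

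Let $m=\lfloor(n-k+1)/2\rfloor$ and $N=2m+1$. We may assume $m\ge2$. All points below come from a fixed set of size $n+4$. By threshold richness and scale invariance, there is $\Lambda>1$ with the following property. If every between-part distance of a partition exceeds $\Lambda$ times every within-part distance, then $F$ returns this partition when asked for that number of clusters. Call such a partition *separated*.

### 6.1 Extracting a linkage function

**Lemma 3.** *If $X$ has a separated partition into $r\le j$ parts, then every cluster of $F(X,d,j)$ lies within one part.*

*Proof.* Suppose a cluster meets two parts. Start with it and add the other clusters one at a time. The number of clusters taken, minus the number of parts they meet, starts negative, ends nonnegative, and rises by at most 1 per step. So at some point it is zero. On the union of the clusters then taken, $F$ must return the traces of the parts, which are separated. This contradicts locality. $\square$

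Call a matrix *generic* if its entries are positive and distinct. We consider only matrices with at most $N$ rows and columns in total.

Let $M$ be generic and let $t>0$ differ from its entries. A *test* for $(M,t)$ is a tie-free data set on $P\cup Q\cup\{u,v\}$ in which:

- the distances between $P$ and $Q$ are given by $M$, and $d(u,v)=t$;
- both $\{P\cup Q,\{u,v\}\}$ and $\{P,Q,\{u\},\{v\}\}$ are separated.

By Lemma 3 and locality, the 3-clustering of a test is either $\{P\cup Q,\{u\},\{v\}\}$ or $\{P,Q,\{u,v\}\}$. We say that the test *merges* or *splits*, respectively.

Without outer consistency, the outcome might depend on the distances from $\{u,v\}$ to $P\cup Q$. The next lemma rules this out.

**Lemma 4.** *If a test for $(M,t)$ merges and a test for $(M,t')$ splits, then $t'<t$.*

*Proof.* Suppose $t'\ge t$. Neither outcome changes under relabeling or under shrinking within $P$ and $Q$. So we may assume that the two tests agree on $P\cup Q$.

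Take two new pairs of points, each of length $t$, very far from each other. The 3-clustering of these four points joins one pair. Call it pair 1 and the other pair 2. Attach pair 1 to $P\cup Q$ as in the first test, and pair 2 as in the second. Then $P\cup Q$ merges against pair 1. It splits against pair 2, since shrinking $t'$ to $t$ takes place within a cluster.

The partition of the combined data set into $P\cup Q$ and the two pairs is separated. Ask for five clusters. By Lemma 3, $P\cup Q$ receives one, two or three of them, and each case contradicts locality.

- *One.* Then pair 2 is divided, contrary to the second test.
- *Two.* They are $P$ and $Q$, and exactly one pair is joined. Joining pair 1 contradicts the first test. Joining pair 2 contradicts the choice of pair 1.
- *Three.* Then pair 1 is joined. By Lemma 3, two of the three clusters lie in $P$, or two lie in $Q$. Their union and the two singletons of pair 1 form a separated partition into three parts, which $F$ fails to return. $\square$

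For a function $\varphi$ on matrices, write $\varphi(P,Q)$ for its value on the matrix of distances between $P$ and $Q$.

**Definition 3** (Stability). *A bipartition of $X$ is stable if, for both ways of naming its sides $A$ and $B$:*

- (S1) *$\varphi(P,A\setminus P)\le\varphi(P,B)$ for every nonempty $P\subsetneq A$;*
- (S2) *$\varphi(P,X\setminus P)\le\varphi(A,B)$ for every nonempty $P\subsetneq X$.*

**Lemma 5.** *There are a constant $L$ and a continuous function $\varphi$ on nonnegative matrices with the following properties. The function is nondecreasing, homogeneous of degree one, and invariant under transposition and under permutations of rows and columns. It satisfies $\varphi([1])=1$ and*
$$\min M/L\le\varphi(M)\le L\max M.$$
*On every tie-free data set with between 2 and $N$ points, $F(X,d,2)$ is stable.*

*Proof.* Tests merge when $t>\Lambda\max M$ and split when $\Lambda t<\min M$. By Lemma 4, each generic $M$ has a threshold $\varphi(M)$ above which all tests merge and below which all tests split. The invariance axioms give homogeneity and the symmetries.

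If $M'\le M$ are generic and $t>\varphi(M)$ is an entry of neither, choose a test for $(M,t)$ that remains a test when $M$ is replaced by $M'$. It still merges, by inner consistency. This gives monotonicity.

For (S1), write $Q=A\setminus P$. Suppose $\varphi(P,B)<t<\varphi(P,Q)$, where $t$ is not a distance in $X$. Shrink the distances within $P$, $Q$ and $B$ to tiny distinct values; the 2-clustering is unchanged. Add a distant pair of length $t$, keeping the data tie-free, and ask for four clusters. By Lemma 3 and locality, the output is
$$\{P\cup Q,B,\{u\},\{v\}\}\quad\text{or}\quad\{P,Q,B,\{u,v\}\}.$$
By locality, the first contradicts $t<\varphi(P,Q)$ and the second contradicts $t>\varphi(P,B)$.

For (S2), suppose $\varphi(A,B)<t<\varphi(P,X\setminus P)$, with $t$ again not a distance in $X$. Add a distant pair of length $t$ and ask for three clusters. If $X$ stays whole, shrinking within $P$ and $X\setminus P$ gives a test that merges below its threshold. Otherwise $X$ is divided into $A$ and $B$, and shrinking within them gives a test that splits above its threshold.

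Extend $\varphi$ to nonnegative $M$ as the infimum of $\varphi(M')$ over generic $M'$ that exceed $M$ in every entry. By homogeneity, this agrees with the old values. The extension inherits the properties above and is upper semicontinuous. It is also lower semicontinuous, because $M_i\to M$ implies $M_i\ge(1-\varepsilon)M$ eventually. Finally, divide $\varphi$ by $\varphi([1])$. $\square$

From now on we allow zero distances between distinct points, and call such a data set a *configuration*. Every configuration is a limit of tie-free data sets, and stability is a closed condition. Hence **every configuration with between 2 and $N$ points has a stable bipartition.**

### 6.2 Two kinds of linkage

Write $\varphi(z_1,\dots,z_s)$ for the value on a single row. Let $e_s=\varphi(1,0,\dots,0)$, where the row has $s$ entries. Single linkage has $e_2=0$, and min-sum has $e_2>0$. We show that this distinction on three points extends to larger sets. A *mate* of a point is another point on its side of a bipartition.

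**Lemma 6.** *If $e_2=0$, then $\varphi(M)=0$ for every matrix $M$ with a zero entry.*

*Proof.* We use induction on the total number $r$ of rows and columns. The cases $r\le3$ are immediate, so let $r\ge4$.

Realize $M$ between sets $P$ and $Q$, with all distances within $P$ and within $Q$ equal to zero. Fix a zero entry of $M$, and let $\ell$ be any point other than its two endpoints. We claim that
$$\varphi(M)\le\varphi\big(\{\ell\},(P\cup Q)\setminus\{\ell\}\big).\tag{6}$$
Add $\varepsilon>0$ to all distances from $\ell$, and take a stable bipartition $\{A,B\}$ with $\ell\in A$. The zero distances connect all points other than $\ell$. So if $A\ne\{\ell\}$, induction gives $\varphi(A\setminus\{\ell\},B)=0$. But $\varphi(A\setminus\{\ell\},\{\ell\})>0$, contrary to (S1). Thus $A=\{\ell\}$, and (6) follows from (S2) as $\varepsilon\to0$.

We apply (6) three times; all rows below have $r-1$ entries. First, the distances from $\ell$ include a zero, so $\varphi(M)\le\max M\cdot\varphi(0,1,\dots,1)$. Second, take the matrix $(0,1,\dots,1)$, with $\ell$ a column whose entry is 1. This gives $\varphi(0,1,\dots,1)\le\varphi(1,0,\dots,0)$. Third, the matrix $(1,0,\dots,0)$ has at least two zero columns. Fixing one and taking $\ell$ to be another gives $\varphi(1,0,\dots,0)\le\varphi(0,\dots,0)=0$. $\square$

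**Lemma 7.** *If $e_2>0$, then $e_s>0$ for all $s\le N-2$.*

*Proof.* Suppose not, and let $s\ge3$ be least with $e_s=0$. We build a configuration on $s+2$ points with no stable bipartition. The points are $w,x,y,z$ and a set $O$ of size $s-2$. Put $Y=O\cup\{y\}$. The distances are as follows, where each $\varepsilon_i>0$ is sufficiently small in terms of $\varphi$ and the preceding values.

| pairs | $wx$, $wO$ | $xy$ | $wy$ | $zy$ | $zO$, $xO$ | within $Y$ | $xz$ | $wz$ |
|---|---|---|---|---|---|---|---|---|
| distance | $1$ | $\varepsilon_1$ | $\varepsilon_2$ | $\varepsilon_3$ | $\varepsilon_4$ | $\varepsilon_5$ | $\varepsilon_6$ | $0$ |

Suppose first that both sides of a stable bipartition have at least two points. Then every point has between 1 and $s-1$ mates. Each point other than $w$ has one distance that is much larger than all its others. Since $e_1,\dots,e_{s-1}>0$, (S1) places that farthest point on the opposite side. Thus $x$ and $O$ are opposite $w$, $y$ is opposite $x$, and $z$ is opposite $y$. The sides are $\{w,y\}$ and $\{x,z\}\cup O$. Now (S1) for $\{y\}$ gives
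$$\varepsilon_2\le\varphi(\varepsilon_1,\varepsilon_3,\dots,\varepsilon_3),$$
where the row has $s$ entries. This fails for small $\varepsilon_3$, because the right side tends to $\varepsilon_1e_s=0$.

So one side is a single point $q$. In each case, (S1) fails for a suitable set $P$.

- If $q$ is $w$ or $z$, let $P$ consist of the other one. Its distance to $q$ is zero, and its other distances are positive.
- If $q\in Y$, take $P=Y\setminus\{q\}$. Then (S1) would give $\varepsilon_4/L\le L\varepsilon_5$.
- If $q=x$, let $\beta=\varphi(0,1,\dots,1)$, with $s$ entries. If $\beta>0$, then $P=\{z\}$ would give $\beta\varepsilon_4\le\varepsilon_6$. If $\beta=0$, then $P=\{w,z\}\cup O$ would give $\varepsilon_5/L\le\varphi(\varepsilon_6,1,\dots,1)$. Both fail for small $\varepsilon_6$. $\square$

### 6.3 The lower bound

Let $\kappa(i,j)$ be the value of $\varphi$ on the $i\times j$ all-ones matrix, and put $K=\kappa(1,N-2)$. If $K$ is large, a point near a large cluster prefers a distant singleton. The next lemma shows that if $K$ is small, an outlier is isolated too readily.

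**Lemma 8.** *Place a set $H$ of $m$ points at $0$, a set $H'$ of $m$ points at $1$, and a point $x$ at $-c$, where $c>\max(1,K)$. In every stable bipartition, $x$ is alone.*

*Proof.* **Case $e_2=0$.** Call a proper subset of a configuration a *block* if its internal distances are zero and its distances to all other points are positive. A stable bipartition cannot divide a block $T$. If it did, some side $A$ would also contain a point outside $T$, and $P=A\cap T$ would violate (S1) by Lemma 6.

Consider an auxiliary configuration with a block $T$ of $m$ points and $m+1$ further points, called leaves. The leaves are at distance $\varepsilon$ from $T$ and at distance 1 from each other. In a stable bipartition, one side consists of leaves. If it has two or more, then (S1) for one of them gives $1/L\le\varphi(\varepsilon,1,\dots,1)$. By Lemma 6, this fails for small $\varepsilon$. So that side is a single leaf, and (S1) for $P=T$ gives
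$$\kappa(m,m)\le\kappa(m,1).$$

In the configuration of the lemma, $H$ and $H'$ are blocks. If $x$ is not alone, it shares a side with exactly one of them. Then (S1) for that block gives $c\,\kappa(m,1)\le\kappa(m,m)$, a contradiction.

**Case $e_2>0$.** We first show that
$$\kappa(1,h)\le K\,e_{g+1}\qquad\text{whenever }g\ge0,\ h\ge1,\ g+h=N-2.\tag{7}$$
For $g=0$ this is an equality. For $g\ge1$, take points $x',y$ and sets $G,T$ of sizes $g,h$. Let $y$ be at distance $b>K$ from $x'$, at distance 1 from $T$, and at distance $\varepsilon\in(0,1)$ from $G$. Let $x'$ be at a very large distance from $T$. Set all other distances to zero.

By Lemma 7 and (S1), a stable bipartition places $G$ opposite $y$ and $T$ opposite $x'$. If the sides were $\{x',y\}$ and $G\cup T$, then (S1) for $\{y\}$ would give $b\le K$. So the sides are $\{x'\}\cup G$ and $\{y\}\cup T$, and (S1) for $\{y\}$ gives
$$\kappa(1,h)\le\varphi(b,\varepsilon,\dots,\varepsilon),$$
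where the row has $g+1$ entries. Letting $\varepsilon\to0$ and $b\to K$ proves (7).

Now suppose that $x$ has a mate $y$ in the configuration of the lemma. Let $y$ have $g+1$ mates, with $h$ points on the other side. Those $h$ points are within distance 1 of $y$, while $d(x,y)\ge c$. By (S1) and (7),
$$c\,e_{g+1}\le\kappa(1,h)\le K\,e_{g+1}.$$
Since $e_{g+1}>0$, this contradicts $c>K$. $\square$

*Proof of Theorem 1.* Let $\alpha\ge1$ be the approximation ratio on the line, which we may assume is finite.

Take any configuration of $N$ points on the line and perturb it along the line to be tie-free. Add $k-2$ points that are very far from it and from each other, for a total of at most $n$ points. By Lemma 3 and locality, the $k$-clustering consists of these singletons and the 2-clustering of the $N$ points. Let the perturbation tend to zero along a sequence on which that 2-clustering is constant. We obtain a stable bipartition of the configuration whose cost is at most $\alpha$ times the optimal cost of a 2-clustering.

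First place $N-2$ points at $0$, a point $y$ at $1$, and a point $x$ at $1+b$, where $0<b<K$. The optimal cost is at most 1. The bipartition that isolates $x$ violates (S1) for $\{y\}$, and every other bipartition costs at least $b^p$. Letting $b\to K$ gives $\alpha\ge K^p$.

Next take the configuration of Lemma 8. Its optimal cost is at most $c^p$, and its stable bipartition costs $m$. Letting $c\to\max(1,K)$, we obtain
$$\alpha\ge\max(1,K)^p\qquad\text{and}\qquad\alpha\ge\frac{m}{\max(1,K)^p}.\tag{8}$$
Multiplying the two inequalities gives $\alpha^2\ge m$. $\square$

The inequalities (8) also explain the exponent in Theorem 2. Min-sum of $q$-th powers has $\varphi(M)=(\sum M_{ij}^q)^{1/q}$, so $K=(N-2)^{1/q}$. For $k\le n/2$, its ratio is therefore $\Omega(n^{\max(p/q,\,1-p/q)})$, and $q=2p$ is the only power that achieves $O(\sqrt n)$. In particular, min-sum of distances or of squared distances loses a factor $\Omega(n)$ on $k$-means.

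The proof of Theorem 1 applies the properties to non-metric data, as the framework of [2] permits. It does not cover functions that are defined only on metrics, or randomized functions.
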